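\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}

\begin{document}

\begin{center}
{\LARGE A short proof of asymptotic normality for a test\\[4pt] of control variables and instruments}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\small
This note gives an elementary proof of the main limit theorem of Apfel, Hatamyar, Huber and Kueck: their cross-fitted statistic for testing identification is asymptotically normal, uniformly over distributions, under the null and the alternative, and with known or estimated variance. One algebraic identity splits the error of the fitted score into a centered term and a quadratic term. A single first-moment bound then controls both the estimator and its standard error. The proof uses no functional derivatives and no general theorem on double machine learning, and the mean square rate is the only convergence rate it needs. The printed theorem requires corrections to its centering and regularity conditions, which we state and justify by counterexamples. We also derive the guarantees for instrument selection and identify the alternatives against which they fail.
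\end{abstract}

\section{Introduction}

Estimating a treatment effect by covariate adjustment presupposes that the covariates remove all confounding. A suspected instrument offers a way to check this: if the instrument is valid and the covariates suffice, it should be useless for predicting the outcome once treatment and covariates are known. \citet[henceforth AHHK]{ahhk} turn this idea into a procedure that searches the observed variables for an instrument and a set of controls. Its guarantees rest on their Theorem 1, which asserts the asymptotic normality of a cross-fitted statistic built from a quadratic, doubly robust score.

We give a direct proof of that theorem. The original argument computes Gateaux derivatives of the binary and the multivalued score, invokes the general theory of \citet{dml}, and refers to \citet{hk} for the rate conditions of that theory. Ours consists of Appendices \ref{app:lemma} and \ref{app:main}, and its deepest input is Lyapunov's central limit theorem. Appendix \ref{app:lit} compares it with earlier work and credits the ideas it borrows.

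The argument has two steps. First, we write the fitted score as the true score plus $M+R$, where $M$ is centered and of first order in the nuisance error, and $R$ is of second order. Second, we note that $n^{-1/2}\sum_i|R_i|$ bounds the effect of $R$ on both the scaled sample mean and the sample standard deviation. Hence the second moment of the fitted score is never needed, and it may even be infinite. This removes the estimates in higher norms and the separate proof for the variance estimator.

The theorem cannot be proved exactly as printed. Its limit is miscentered, it omits a bound on the fitted propensity scores, and the variance by which it divides can be zero. We prove all its conclusions with these three points corrected, under moment and rate conditions weaker than the printed ones.

Section \ref{sec:setup} introduces the restriction and the score. Section \ref{sec:test} states the limit theorem and compares its hypotheses with those of AHHK. Section \ref{sec:select} turns to selection, and Section \ref{sec:concl} sums up. The literature review, proofs and counterexamples are in the appendix.

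\section{Setting and testable restriction}\label{sec:setup}

Let $Y$ be an outcome, $D$ a treatment, $X$ covariates and $Z$ a candidate instrument. Write $G=(D,X)$ and $W=(Y,G,Z)$. The restriction of interest is
\begin{equation}\label{eq:cmi}
\E[Y\mid G,Z]=\E[Y\mid G].
\end{equation}
Its causal interpretation is developed in \citet{hk} and plays no role in the proofs.

Fix subsets $Z_1,\dots,Z_L$ of the support of $Z$, called cells. For a binary instrument take $L=1$ and $Z_1=\{1\}$. For a multivalued instrument take a partition of the support. Put $A_l=1(Z\in Z_l)$. The nuisance parameter $\eta_0$ collects the $3L$ functions of $G$
\[
p_l=P(A_l=1\mid G),\qquad \mu_{l,a}=\E[Y\mid G,A_l=a],\quad a\in\{0,1\}.
\]
They define a contrast, a residual and two weights,
\begin{align*}
\Delta_l&=\mu_{l,1}-\mu_{l,0}, & U_l&=Y-\mu_{l,A_l},\\
H_l&=\frac{A_l}{p_l}-\frac{1-A_l}{1-p_l}, & w_l&=(2\Delta_l+1)H_l.
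\end{align*}
Both scores of AHHK have the form $s-\theta$, where
\begin{equation}\label{eq:score}
s=\sum_{l=1}^L\bigl(\Delta_l^2+\Delta_l+w_lU_l\bigr).
\end{equation}
Since $\E[U_l\mid G,A_l]=0$, the mean of $s$ is
\[
\theta_0=\sum_{l=1}^L\E[\Delta_l^2+\Delta_l].
\]
We write $\psi=s-\theta_0$ and $\sigma^2=\E[\psi^2]$. Under \eqref{eq:cmi}, iterated expectations give $\Delta_l=0$ for every $l$, so $\theta_0=0$.

\section{Testing based on the cross-fitted score}\label{sec:test}

Let $W_1,\dots,W_n$ be i.i.d.\ with law $P$ in a class $\mathcal P$. Split the sample, independently of the data, into a fixed number $K$ of folds of size $N=n/K$. Let $\hat\eta_k$ be an estimate of $\eta_0$ computed without fold $k$. A hat on a quantity from Section \ref{sec:setup} means that a fit replaces $\eta_0$, and $\hat s_i$ is evaluated at $W_i$ with the fit for the fold containing $i$. The estimators of AHHK are
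\[
\hat\theta=\frac1n\sum_{i=1}^n\hat s_i,\qquad
\hat\sigma^2=\frac1n\sum_{i=1}^n(\hat s_i-\hat\theta)^2 .
\]
For a fit $\hat\eta$, let $\rho=\rho(G)$ be the sum of the absolute errors of its $3L$ components. The norm $\|\cdot\|_q$ is that of $L^q(P)$, with the fit held fixed.

\begin{assumption}[Regularity]\label{ass}
There are constants $C<\infty$, $\kappa>0$, $q>2$ and a sequence $\varepsilon_n=o(n^{-1/4})$ such that, for all $P\in\mathcal P$:
\begin{enumerate}
\item[(i)] $\|Y\|_q\le C$, and $\Var(Y\mid G)\le C$ almost surely;
\item[(ii)] $\kappa\le p_l\le1-\kappa$ for all $l$;
\item[(iii)] with probability tending to one uniformly over $\mathcal P$, every fit $\hat\eta_k$ satisfies $\|\rho\|_2\le\varepsilon_n$ and $\kappa\le\hat p_l\le1-\kappa$ for all $l$.
\end{enumerate}
\end{assumption}

The symbol $\lesssim$ hides a constant depending only on $C,\kappa,q,K,L$. The following lemma is all we need to know about the fitted score.

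\begin{lemma}\label{lem}
Let Assumption \ref{ass}(i)--(ii) hold. For any nonrandom fit with $\|\rho\|_2<\infty$ and $\kappa\le\hat p_l\le1-\kappa$ for all $l$, we have $\hat s-s=M+R$ with
\[
\E[M]=0,\qquad \E[M^2]\lesssim\|\rho\|_2^2,\qquad \E|R|\lesssim\|\rho\|_2^2 .
\]
\end{lemma}

In particular, the bias of $\hat s$ is of second order, which gives Neyman orthogonality. Fix $\alpha\in(0,1)$ and let $c_\alpha=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] We have $\sigma\lesssim1$ and, uniformly over $\mathcal P$,
\[
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_P(1),\qquad \hat\sigma=\sigma+o_P(1).
\]
\item[(b)] If $\inf_{P\in\mathcal P}\sigma>0$, then
\[
\sup_{P\in\mathcal P}\ \sup_{t\in\mathbb R}\ \Bigl|P\bigl(\sqrt n(\hat\theta-\theta_0)/\sigma\le t\bigr)-\Phi(t)\Bigr|\to0,
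\]
and likewise with $\hat\sigma$ in place of $\sigma$. Hence the rejection probability $P(\sqrt n|\hat\theta|>c_\alpha\hat\sigma)$ tends to $\alpha$, uniformly over the laws in $\mathcal P$ with $\theta_0=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, $P(\sqrt n|\hat\theta|>c_\alpha\hat\sigma)\to1$ for each $P$ with $\theta_0\ne0$.
\end{corollary}
\noindent Indeed, by part (a), $\hat\theta\to\theta_0$ and $\hat\sigma\to\sigma<\infty$ in probability.

\medskip
Part (b) is Theorem 1 of AHHK. The two statements compare as follows, with all examples given in Appendix \ref{app:ex}.

\emph{Centering.} AHHK display the limit as $\sqrt n\hat\theta/\sigma\to N(\theta_0,1)$. The left side diverges when $\theta_0\neq0$. We use the centered form, which is the conclusion of the theorem they invoke.

\emph{Rates and moments.} Their Assumption 6 bounds the nuisance error in $L^2$, $L^4$ and $L^{2q}$. We keep only the first bound, with $\varepsilon_n$ a multiple of their $\delta_N^{1/2}N^{-1/4}$, where $\delta_N\to0$. It also requires $\|Y\|_q<C$ for all $q>2$. This gives $|Y|\le C$ and hence our condition (i), which in addition admits unbounded outcomes. If one instead reads their assumption as holding for a single $q$, or lets $C$ depend on $q$, their theorem is false (Example \ref{ex:tail}).

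\emph{Overlap.} AHHK use condition (ii) in their proof. They do not state its counterpart for $\hat p_l$, without which the theorem is false (Example \ref{ex:overlap}). Clipping $\hat p_l$ to $[\kappa,1-\kappa]$ enforces it and cannot increase $\rho$.

\emph{Variance.} Their statement presupposes $\sigma>0$, and their proof claims this as a consequence of the assumptions. However, $\sigma$ can vanish, and uniformity can fail when it approaches zero (Example \ref{ex:var}). For a binary instrument we can locate the exception. Here we drop the index $l$.

\begin{proposition}\label{prop}
For a binary instrument, Assumption \ref{ass}(i)--(ii) implies
\[
(1+4\theta_0)\,\E[U^2]\le\sigma^2+4C\sigma .
\]
\end{proposition}

The assumptions of AHHK bound $\E[U^2]$ away from zero, and $1+4\theta_0=\E[(2\Delta+1)^2]$. For a binary instrument they therefore give $\sigma>0$ unless $\Delta=-1/2$ almost surely. They also give $\inf\sigma>0$ on every class where $\theta_0$ stays away from $-1/4$, including the entire null hypothesis $\theta_0=0$.

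\section{Selection of instruments and controls}\label{sec:select}

Fix a law $P$ and finitely many pre-treatment variables. Each variable $j$ serves in turn as $Z$, with the others as $X$. This yields $\theta_j,\sigma_j$ and their estimates. Let $\mathcal S$ be the set of candidates with a first-stage effect on $D$, let $\hat{\mathcal S}$ be its estimate, and let $\mathcal V$ be the set of candidates satisfying \eqref{eq:cmi}. We identify a partition of the variables with the index of its instrument and put
\[
\mathcal P^*=\mathcal S\cap\mathcal V,\qquad
\hat{\mathcal P}_{pass}=\{j\in\hat{\mathcal S}:\sqrt n|\hat\theta_j|<c_\alpha\hat\sigma_j\}.
\]
Throughout this section, Assumption \ref{ass} holds for each $j\in\mathcal S$ and, as in AHHK, $P(\hat{\mathcal S}=\mathcal S)\to1$.

\begin{theorem}\label{thm:sel}
If $\theta_j\ne0$ for all $j\in\mathcal S\setminus\mathcal V$, then $P(\hat{\mathcal P}_{pass}\subseteq\mathcal P^*)\to1$. If instead $\theta_j=0<\sigma_j$ for some $j\in\mathcal S\setminus\mathcal V$, then $\limsup_n P(\hat{\mathcal P}_{pass}\subseteq\mathcal P^*)\le\alpha$.
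\end{theorem}

\begin{theorem}\label{thm:pow}
If $\sigma_j>0$ for some $j\in\mathcal P^*$, then $\liminf_n P(\hat{\mathcal P}_{pass}\ne\emptyset)\ge1-\alpha$.
\end{theorem}

These are Theorems 2 and 3 of AHHK, with the conditions on $\theta_j$ and $\sigma_j$ that their proofs use made explicit. The condition on $\theta_j$ is a real restriction. The linear and quadratic terms of the score can cancel, so their Theorem 2 is false without it (Example \ref{ex:cancel}).

For discrete candidates with one value per cell there is a simple remedy: require a candidate to pass at level $\alpha/2$ for both outcomes $Y$ and $-Y$. The two targets sum to $2\sum_l\E[\Delta_l^2]$, so they both vanish only under \eqref{eq:cmi}. By Corollary \ref{cor}, the first conclusion of Theorem \ref{thm:sel} then needs no condition on $\theta_j$. Under \eqref{eq:cmi} the two scores have the same variance, so Theorem \ref{thm:pow} persists by a union bound.

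\section{Conclusion}\label{sec:concl}

The limit theory of the AHHK test follows from one exact expansion of its score. Binary and multivalued instruments are covered together, as are the null and the alternative, and the same bound handles the estimator and its standard error. In applications, the fitted propensity scores should be kept away from zero and one. Users should also bear in mind that the multivalued score can be degenerate and that $\theta_0=0$ is weaker than conditional mean independence.

\begin{thebibliography}{99}
\bibitem[Apfel et~al.(2024)]{ahhk} Apfel, N., Hatamyar, J., Huber, M., and Kueck, J. (2024). Learning control variables and instruments for causal analysis in observational data. arXiv:2407.04448.
\bibitem[Armendariz and Huber(2026)]{ah} Armendariz, A. and Huber, M. (2026). Testing effect homogeneity and confounding in high-dimensional experimental and observational studies. arXiv:2602.19703.
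\bibitem[Billingsley(1995)]{bill} Billingsley, P. (1995). \emph{Probability and Measure}, 3rd edition. Wiley.
\bibitem[Chernozhukov et~al.(2018)]{dml} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68.
\bibitem[Chernozhukov et~al.(2021)]{riesz} Chernozhukov, V., Newey, W., Quintas-Martinez, V., and Syrgkanis, V. (2021). Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.
\bibitem[Chernozhukov et~al.(2022)]{auto} Chernozhukov, V., Newey, W., and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. \emph{Econometrica}, 90:967--1027.
\bibitem[Chernozhukov et~al.(2023)]{cns} Chernozhukov, V., Newey, W., and Singh, R. (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. \emph{Biometrika}, 110:257--264. arXiv:2105.15197.
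\bibitem[de~Luna and Johansson(2014)]{dlj} de Luna, X. and Johansson, P. (2014). Testing for the unconfoundedness assumption using an instrumental assumption. \emph{Journal of Causal Inference}, 2:187--199.
\bibitem[Huber et~al.(2026)]{hkl} Huber, M., Kloiber, K., and Laff\'ers, L. (2026). Testing full mediation of treatment effects and the identifiability of causal mechanisms. arXiv:2603.04109.
\bibitem[Huber and Kueck(2022)]{hk} Huber, M. and Kueck, J. (2022). Testing the identification of causal effects in observational data. arXiv:2203.15890.
\bibitem[Levy et~al.(2021)]{levy} Levy, J., van der Laan, M., Hubbard, A., and Pirracchio, R. (2021). A fundamental measure of treatment effect heterogeneity. \emph{Journal of Causal Inference}, 9:83--108.
\bibitem[Robins et~al.(1994)]{rrz} Robins, J., Rotnitzky, A., and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.
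\bibitem[S\'anchez-Becerra(2023)]{sb} S\'anchez-Becerra, A. (2023). Robust inference for the treatment effect variance in experiments using machine learning. arXiv:2306.03363.
\bibitem[Shah and Peters(2020)]{sp} Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48:1514--1538.
\bibitem[Yu(2026)]{yu} Yu, F. (2026). A variance-based test for heterogeneous treatment effects. arXiv:2607.17451.
\end{thebibliography}

\appendix

\section{Literature review}\label{app:lit}

\citet{dlj} use an instrument to test unconfoundedness, and \citet{hk} test unconfoundedness and instrument validity together. The score \eqref{eq:score} and the selection procedure are due to AHHK, and the linear part of the score is the doubly robust score of \citet{rrz}. \citet{ah} and \citet{hkl} apply the AHHK score to other problems and refer back to AHHK for its asymptotic theory. We know of no other proof of this particular theorem.

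Closest to our argument is \citet{cns}, who expand the score error of a linear functional exactly into three terms and also work with a bounded conditional variance. Identity \eqref{eq:id} below is their expansion with one additional square. Their theorem does not apply here, because $\theta_0$ is quadratic. They also treat the variance estimator in a separate theorem, using a bounded fitted weight and a fourth moment of the score. We need neither, and our fitted weight $\hat w$ may be unbounded. Nonlinear functionals are handled through linearization conditions in \citet{riesz,auto}.

The quadratic part of $\theta_0$ also arises in work on the variance of conditional treatment effects. \citet{levy} derive its influence function and second-order remainder, and \citet{sb} studies its degeneracy, of which the binary case of Example \ref{ex:var} is a shifted version. \citet{yu} removes the degeneracy by a further sample split, assuming fourth moments and bounded fitted regressions.

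Conditioning on the training folds is the usual cross-fitting argument \citep{dml}. Controlling squared second-order terms in a variance estimate by the rate that controls the bias is a device that appears in \citet{sp}, who also obtain uniformity by passing to sequences of laws. Our contribution is to combine these ideas in the single bound \eqref{eq:both}. This dispenses with mean square convergence of the fitted score, which the route through \citet{dml} requires and which, for a quadratic score, calls for $L^4$ control of the fitted regressions.

\section{Proof of Lemma \ref{lem}}\label{app:lemma}

The score is a sum over $L$ cells, so it suffices to treat one cell. We drop its index. The decomposition
\[
\Var(Y\mid G)=\E[U^2\mid G]+p(1-p)\Delta^2
\]
shows that $\E[U^2\mid G]\le C$ and $|\Delta|\lesssim1$. Consider the three errors
\[
d=\hat\Delta-\Delta,\qquad r=\hat\mu_A-\mu_A,\qquad
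b=\hat w-w=2d\hat H+(2\Delta+1)(\hat H-H).
\]
They are functions of $(G,A)$. Since $|H|,|\hat H|\le1/\kappa$ and $|\hat H-H|\le\rho/\kappa^2$, we have $|d|,|r|,|b|\lesssim\rho$. Substituting $\hat\Delta=\Delta+d$, $\hat w=w+b$ and $\hat U=U-r$ into \eqref{eq:score} gives
\begin{equation}\label{eq:id}
\hat s-s=\underbrace{(2\Delta+1)(d-Hr)+bU}_{M}+\underbrace{d^2-br}_{R}.
\end{equation}
Thus $|M|\lesssim\rho(1+|U|)$ and $|R|\lesssim\rho^2$. Conditioning on $G$ yields the two moment bounds. Finally $\E[M]=0$, because $\E[U\mid G,A]=0$ and
\[
\E[Hr\mid G]=(\hat\mu_1-\mu_1)-(\hat\mu_0-\mu_0)=d.\tag*{$\square$}
\]

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For $x\in\mathbb R^n$ with mean $\bar x$, let $\sd(x)=(n^{-1}\sum_i(x_i-\bar x)^2)^{1/2}$. This is a seminorm, and
\begin{equation}\label{eq:sd}
\sd(x)\le\Bigl(\frac1n\sum_ix_i^2\Bigr)^{1/2}\le\frac1{\sqrt n}\sum_i|x_i|.
\end{equation}
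Let $\bar\theta$ and $\bar\sigma$ be the sample mean and standard deviation of the true scores $s_1,\dots,s_n$.

\emph{Step 1: from fitted to true scores.} Condition on the split. Replace each fit that violates the bounds in Assumption \ref{ass}(iii) by $\eta_0$. This alters $(\hat\theta,\hat\sigma)$ with probability tending to zero uniformly, and each fit remains independent of its own fold.

Write $\hat s_i-s_i=M_i+R_i$ as in Lemma \ref{lem}, and put
\[
B=\Bigl|\frac1{\sqrt n}\sum_iM_i\Bigr|+\Bigl(\frac1n\sum_iM_i^2\Bigr)^{1/2}+\frac1{\sqrt n}\sum_i|R_i| .
\]
Given $\hat\eta_k$, the $M_i$ in fold $k$ are i.i.d.\ and centered with second moment $\lesssim\varepsilon_n^2$. The sum over each of the $K$ folds therefore has second moment $\lesssim N\varepsilon_n^2$. By Jensen's inequality, the first two terms of $B$ have expectation $\lesssim\varepsilon_n$. The third has expectation $\lesssim\sqrt n\varepsilon_n^2$. The triangle inequality and \eqref{eq:sd} now give
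\begin{equation}\label{eq:both}
\max\bigl\{\sqrt n|\hat\theta-\bar\theta|,\ |\hat\sigma-\bar\sigma|\bigr\}\le B,
\qquad \E[B]\lesssim\varepsilon_n+\sqrt n\,\varepsilon_n^2\to0 .
\end{equation}

\emph{Step 2: the true scores.} The $\Delta_l$ and $w_l$ are bounded and $\|U_l\|_q\le2\|Y\|_q$. Hence $\sigma\le\|\psi\|_q\lesssim1$. We have $\bar\sigma^2=n^{-1}\sum_i\psi_i^2-(\bar\theta-\theta_0)^2$. Splitting $\psi_i^2$ according to whether $|\psi_i|\le\tau=n^{1/8}$, and bounding the truncated average by its standard deviation, gives
\[
\E[(\bar\sigma-\sigma)^2]\le\E|\bar\sigma^2-\sigma^2|\le\frac{\tau^2}{\sqrt n}+2\tau^{2-q}\E|\psi|^q+\frac{\sigma^2}n\to0
\]
uniformly. Together with \eqref{eq:both} and Markov's inequality, this proves (a).

For (b), take any sequence $P_n\in\mathcal P$. Lyapunov's theorem \citep[Theorem 27.3]{bill} states that, for centered variables that are i.i.d.\ within each row, $\sum_i\psi_i/(\sqrt n\sigma)$ converges in law to $N(0,1)$ if $n^{1-q/2}\E|\psi|^q/\sigma^q\to0$ for some $q>2$. This condition holds because $\|\psi\|_q\lesssim1$ and $\inf\sigma>0$. By (a) and Slutsky's lemma, $\sqrt n(\hat\theta-\theta_0)/\sigma$ and $\sqrt n(\hat\theta-\theta_0)/\hat\sigma$ have the same limit. The convergence is uniform in $t$ because $\Phi$ is continuous, and uniform in $P$ because the sequence was arbitrary. Setting $\theta_0=0$ gives the level of the test. \qed

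\section{Proof of Proposition \ref{prop}}

Let $T=(2\Delta+1)^2$, so that $\E[T]=1+4\theta_0$ and $\psi=(T-\E[T])/4+wU$. The two summands are uncorrelated and $|H|\ge1$. Hence $\sigma^2\ge\Var(T)/16+\E[TU^2]$. Since $\E[U^2\mid G]\le C$,
\[
\E[T]\,\E[U^2]=\E[TU^2]+\E\bigl[(\E[T]-T)U^2\bigr]\le\sigma^2+C\sqrt{\Var(T)}\le\sigma^2+4C\sigma.\tag*{$\square$}
\]

\section{Proof of Theorem \ref{thm:sel}}

On the event $\hat{\mathcal S}=\mathcal S$, the inclusion fails exactly when some $j\in\mathcal S\setminus\mathcal V$ passes. If $\theta_j\ne0$, the probability that $j$ passes tends to zero by Corollary \ref{cor}. A union bound gives the first claim. If $\theta_j=0<\sigma_j$, that probability tends to $1-\alpha$ by Theorem \ref{thm:main}(b), which gives the second. \qed

\section{Proof of Theorem \ref{thm:pow}}

Choose $j\in\mathcal P^*$ with $\sigma_j>0$. Then $\theta_j=0$ by \eqref{eq:cmi}, and $P(j\in\hat{\mathcal S})\to1$. Theorem \ref{thm:main}(b) gives $P(j\in\hat{\mathcal P}_{pass})\to1-\alpha$. \qed

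\section{Counterexamples}\label{app:ex}

None of the proofs above depends on this appendix. Below, $\xi$ is a random sign, independent of $(G,Z)$. Unless stated otherwise, $Z$ is a fair coin independent of $G$, and the fitted functions equal the true ones. All fits are nonrandom, with bounded errors that are $o(n^{-1/4})$ in $L^2$ and hence $o(1)$ in $L^4$. The residual $Y-\E[Y\mid G,Z]$ is always $\xi$. Examples \ref{ex:overlap}--\ref{ex:cancel} have bounded outcomes and thus satisfy Assumption 6 of AHHK as printed.

\begin{example}[Finite moments do not suffice]\label{ex:tail}
Let $X$ be standard exponential and $Y=XZ+\xi$. All moments of $Y$ are finite, $\Delta=X$ and $0<\sigma<\infty$. Define $t_n$ by $P(X>t_n)=(n\log n)^{-1/2}$, so that $t_n\ge\frac12\log n$ for $n\ge3$. On $\{X>t_n\}$ take $\hat\mu_1=X+1$ and $\hat p=1/4$. Identity \eqref{eq:id} still holds with $\E[M]=0$, and
\[
R=\bigl(1-(4X+10)Z\bigr)1(X>t_n),\qquad \E[R\mid X]=-(2X+4)1(X>t_n).
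\]
The mean of $\sqrt n(\hat\theta-\theta_0)$ is therefore at most $-\sqrt{\log n}$. Its variance is bounded, since $|\hat s|$ is at most a constant times $1+X^2$. So it tends to $-\infty$ in probability.

This failure comes from the unbounded contrast. Suppose that the $\Delta_l$ are uniformly bounded, as they are under \eqref{eq:cmi}, and that the AHHK bounds on $\|Y\|_q$ and $\|\rho\|_{2q}$ hold for one $q>3$. Then Theorem \ref{thm:main} holds without the bound on $\Var(Y\mid G)$. Its only remaining use in the proof is to make $\|\rho U_l\|_2$ tend to zero. This now follows from $\|\rho U_l\|_2\le\|\rho\|_{2q/(q-2)}\|U_l\|_q$ and interpolation, because $2<2q/(q-2)<2q$.
\end{example}

\begin{example}[Fitted propensity scores near zero]\label{ex:overlap}
Let $X$ be uniform on $(0,1)$ and $Y=\xi$, so that $\theta_0=0$ and $\sigma=2$. Take $\hat p=1/n$ on $\{X\le n^{-2/3}\}$. Then $\sqrt n\hat\theta=n^{-1/2}\sum_i\hat H_i\xi_i$, and with probability tending to one some $\hat H_i$ equals $n$. Given everything but the corresponding $\xi_i$, at least one of its two values makes $|\sqrt n\hat\theta|\ge\sqrt n$. Thus $\sqrt n\hat\theta/\sigma$ is not bounded in probability.
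\end{example}

\begin{example}[Vanishing variance]\label{ex:var}
Let $Z$ be uniform on $L\ge3$ values, with one value per cell, and let $Y=\xi$. Then \eqref{eq:cmi} holds, $p_l=1/L$, and
\[
s=\xi\sum_lH_l=\xi\Bigl(L-(L-1)\frac L{L-1}\Bigr)=0.
\]
Hence $\sigma=\hat\sigma=0$. For a binary instrument, $Y=-Z/2+\xi$ gives $w=0$ and $s=-1/4$, with the same result.

Positivity of $\sigma$ for each law does not restore uniformity. Consider the class $Y=(1/m-1/2)Z+\xi$, $m\ge1$, with $\hat\mu_1=\mu_1+n^{-1/3}$. Along $m=n$ we have $\sigma=4/n$ and $R=n^{-2/3}(1-4Z)$. So $\hat\theta-\theta_0$ has mean $-n^{-2/3}$ and standard deviation $O(n^{-5/6})$, and $\sqrt n(\hat\theta-\theta_0)/\sigma\to-\infty$ in probability.
\end{example}

\begin{example}[An invalid instrument that passes]\label{ex:cancel}
Take no covariates, a binary treatment with $P(D=1\mid Z)=1/4+Z/2$, and $Y=D-Z+\xi$. Then $Z$ has a first-stage effect, $p\in\{1/4,3/4\}$, and \eqref{eq:cmi} fails. Yet $\Delta=-1$ gives $\theta_0=0$, and $\sigma>0$ by Proposition \ref{prop}. By Theorem \ref{thm:main}(b), $Z$ passes with probability tending to $1-\alpha$.
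\end{example}

\end{document}
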